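# Optimal Mean Field Inference for Posterior Agreement When Every Fold Is Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior agreement (PA) multiplies the posteriors learnt on $K$ folds of data. For nonnegative log-submodular models, Bian, Buhmann and Krause approximate the resulting mean field objective within a factor $1/2$, which is optimal with value queries. We determine how far this factor can be improved when inference in each single fold is free, at every temperature and under every external field.

The optimal ratio is exactly the worst-case gap $c_K$ of dual decomposition. Polynomially many queries approach it, and exponentially many are needed to beat it. We prove that $c_K=1/2+\Theta(2^{-K})$ and $c_2<2/3$. For symmetric models the optimal ratio is exactly $2^{K-1}/(2^K-1)$. The PA score itself admits no constant-factor approximation, even for two folds.

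## 1 Introduction

Suppose that a recommender is trained separately on $K$ folds of purchase data. Fold $j$ yields a submodular utility $F_j$ and a posterior $p_j(S)\propto \exp(F_j(S))$ over sets of products. To validate the model, one asks whether the folds favour the same sets. Posterior agreement [8] answers this through the product $\prod_j p_j(S)$.

Bian, Buhmann and Krause [3] approximate this product by mean field inference. Their algorithm `DR-DoubleGreedy` guarantees half of the optimal objective. The matching hardness result, however, already holds for one fold, so it does not show whether combining folds is difficult. One might hope to do much better by choosing a tractable model class and calling a strong inference routine on each fold.

We grant such a routine for free and show that the advantage over $1/2$ still decays exponentially in $K$. The experiments of [3] use pairs of folds, taken from ten. With two folds the optimal ratio is below $2/3$. With all ten it is at most $512/1023<0.5005$.

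**Contributions.** Write $s_K:=2^{K-1}/(2^K-1)$.

i) We turn every gap instance for dual decomposition into an exponential query lower bound. The bound holds against MAP, sampling, partition function, marginal and mean field oracles for the individual folds.

ii) We give matching algorithms. The optimal ratio is therefore $c_K$ in general and $s_K$ for symmetric folds.

iii) We prove $s_{K+3}\le c_K\le s_K$, and show by an example that $c_2<s_2$.

iv) We deduce that the PA score is inapproximable, and that exponentially many demand queries are needed to beat $5/6$ for two-bidder submodular welfare.

### 1.1 Problem Statement and Related Work

**Notation.** Boldface letters are vectors, $\mathbf 1_S$ is the indicator of $S$, and $\boldsymbol\theta(S)=\sum_{i\in S}\theta_i$. The sum of the binary entropies of the entries of $\mathbf x$ is $H(\mathbf x)$. A set function is *symmetric* if it is invariant under complementation. The *concave closure* $G^+(\mathbf x)$ is the largest value of $\mathbb E\,G(T)$ over random sets $T$ with marginals $\mathbf x$.

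The folds are nonnegative submodular functions $F_1,\dots,F_K$ on $\mathcal V=[n]$, with multilinear extensions $f_1,\dots,f_K$. The number $K\ge2$ is fixed. The problem is
$$
\max_{\mathbf x\in[0,1]^n}\ f(\mathbf x):=\sum_{j=1}^K f_j(\mathbf x)+H(\mathbf x). \tag{PA-ELBO}
$$
The *PA score* is $\log\sum_S\prod_jp_j(S)\le 0$. For $K=2$ these are the two PA quantities of [3].

**Per-fold inference.** A query specifies a fold $j$, an inverse temperature $\beta\ge0$ and a field $\boldsymbol\theta\in\mathbb R^n$. For the model proportional to $\exp(\beta F_j(S)+\boldsymbol\theta(S))$, an oracle of tolerance $\tau$ returns:

- an exact MAP set, with ties broken by a fixed order on the subsets;
- an exact independent sample;
- the log-partition function and all marginals, each within $\tau$;
- a point at which $\beta f_j(\mathbf x)+\boldsymbol\theta\cdot\mathbf x+H(\mathbf x)$ is within $\tau\beta\max F_j$ of its global maximum.

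The algorithm may also ask for $F_j(S)$ exactly, and for $f_j(\mathbf x)$ within $\tau\max F_j$. It must work with every valid oracle. Our lower bound allows $\tau$ to be exponentially small.

**Background & Related Work.** With value queries, the ratio $1/2$ is attained by Double Greedy [6] and its continuous versions [3, 15]. Feige, Mirrokni and Vondrák [11] proved it optimal. Our construction uses their hidden partition and Vondrák's smoothing on a logarithmic scale [18]. Their hard instances do not suffice here, because one MAP query solves them.

A MAP query with a field is a *demand query*, and two-bidder submodular welfare is a special case of maximizing $F_1+F_2$. For that case, Feige and Vondrák [12] gave a $13/17$-approximation and an integrality gap of $5/6$. Dobzinski and Vondrák [9] proved a $17/18$ communication lower bound, which is the strongest earlier hardness for two summands with demand oracles that we know of. Their model allows arbitrary computation on each summand, whereas ours allows the queries listed above. Demand-query lower bounds for a single constrained function appear in [2].

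For unboundedly many summands of constant arity, Austrin [1] proved Unique Games hardness of $0.695$. Du [10] rounds concave relaxations of sums of local functions, and Bodek and Feldman [4] treat a submodular plus a linear function. Comparing a planted model with the model it covers is related in spirit to Ruozzi's work on graph covers [17].

## 2 The Decomposition Gap

Dual decomposition [14] lets every fold choose its own distribution, subject to common marginals. Its worst-case gap is
$$
c_K:=\inf\ \frac{\max_S\sum_jG_j(S)}{\max_{\mathbf x}\sum_jG_j^+(\mathbf x)}.
$$
The infimum ranges over nonnegative submodular $G_1,\dots,G_K$, not all zero, on any finite ground set $[d]$.

**Theorem 1.** *For all $K\ge 2$,*
$$
\frac1{2-2^{-K-2}}\ \le\ c_K\ \le\ \frac1{2-2^{1-K}}=s_K .
$$
*The upper bound is witnessed by symmetric functions. Moreover, $13/25\le c_2<2/3$.*

**Proof Sketch.** For the upper bound, split the complete graph on $2^K$ vertices into $K$ bipartite graphs. Appendix A gives this example and the one for $c_2<2/3$.

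For the lower bound, let $g_j$ be the multilinear extension of $G_j$, and put $g=\sum_jg_j$ and $M=\max g$. Let $T_1,\dots,T_K$ be independent random sets with common marginals $\mathbf x$. For a box $[\mathbf a,\mathbf b]\subseteq[0,1]^d$, define
$$
\lambda(\mathbf a,\mathbf b):=\sum_j\mathbb E\,g_j(\mathbf b\text{ on }T_j,\ \mathbf a\text{ off }T_j).
$$

**Lemma 1.** *Let $\omega\in[2^{-1/2},1)$ satisfy*
$$
w:=\Big(\frac{1-\sqrt{1-\omega^2}}2\Big)^{K-1}>4\omega^2(1-\omega). \tag{1}
$$
*Then every box satisfies* $\lambda(\mathbf a,\mathbf b)-M\le\omega\sqrt{(M-g(\mathbf a))(M-g(\mathbf b))}$.

With $\omega=1$ this has the form of the weighted Double Greedy guarantee (see [5]). To gain on it, we examine an extremal box. Infinitesimal moves force all relevant marginals to be near $1/2$. Adding a random subset of $\bigcap_jT_j$ to the lower corner then helps all folds at once, which contradicts extremality. Applied to the unit cube, the lemma gives $c_K\ge1/(1+\omega)$. Details are in Appendix B.

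## 3 A Lower Bound against Per-Fold Inference

**Theorem 2.** *For every $K\ge2$ and $\varepsilon>0$ there is $\gamma>0$ such that the following holds for infinitely many $n$. No randomized algorithm making at most $e^{\gamma n}$ queries of tolerance $e^{-\gamma n}$ has expected approximation ratio above $c_K+\varepsilon$ for (PA-ELBO). For symmetric folds, the same holds with $s_K$ in place of $c_K$.*

### 3.1 The Construction

Fix a small $\varepsilon$. Start from a gap instance $G_1,\dots,G_K$ on $[d]$ and a point $\mathbf m$, scaled so that $\sum_jG_j^+(\mathbf m)=1$. Put $c=\max_S\sum_jG_j(S)$. Concave closures are continuous, so we can arrange $c\le c_K+\varepsilon$ with $\mathbf m$ rational and in $(0,1)^d$. For symmetric folds we use the example with $c=s_K$.

Let $\mu_j$ be a distribution attaining $G_j^+(\mathbf m)$. In this section and Appendix C,
$$
g_j(\mathbf t):=(\text{multilinear extension of }G_j)(\mathbf t)+\sigma\big(1+\bar t(1-\bar t)\big),
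\qquad \bar t=\frac1d\sum_vt_v,\quad \sigma=\frac{\varepsilon}{2K}.
$$
Thus $\sum_jg_j\le c+\varepsilon$.

Split $\mathcal V$ into clusters $\mathcal V_1,\dots,\mathcal V_d$ of size $N=n/d$, with each $m_vN$ an integer. The hidden set $A$ consists of $m_vN$ uniformly random elements from each $\mathcal V_v$. For $\mathbf x\in[0,1]^n$, let $t_v,y_v,z_v$ be its averages over $\mathcal V_v$, $\mathcal V_v\cap A$ and $\mathcal V_v\setminus A$. Then $t_v=m_vy_v+(1-m_v)z_v$. We call $(\mathbf y,\mathbf z)$ the *profile* of $\mathbf x$, and put $\rho=\|\mathbf y-\mathbf z\|_2$. Sets are identified with their indicators.

For a fixed fold $j$, define
$$
\Phi_0(\mathbf y,\mathbf z)=g_j(\mathbf t),\qquad
\Phi_1(\mathbf y,\mathbf z)=\mathbb E_{T\sim\mu_j}\,g_j(\mathbf y\text{ on }T,\ \mathbf z\text{ off }T).
$$
Fix a smooth nondecreasing $\zeta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For constants $\ell\ge1$, $\delta=e^{-\ell}$ and $\kappa>0$, let
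$$
\chi=(1-\varepsilon)\,\zeta\Big(\frac{\log\rho}{\ell}\Big),\qquad
\pi=\zeta\Big(\log\frac{4\rho}{\delta}\Big),\qquad
\Phi=(1-\chi)\Phi_0+\chi\Phi_1-\kappa\pi .
$$
We have $\chi=0$ for $\rho\le\delta$, and $\pi=1$ for $\rho\ge\delta/4$. Call a set *balanced* if $\rho\le\delta/11$. On balanced sets $\chi=\pi=0$.

With $\Lambda=n/\varepsilon$, the *base* and *planted* folds are
$$
F_j(S)=\Lambda\, g_j(\mathbf t(S)),\qquad F_j^A(S)=\Lambda\,\Phi(\mathbf y(S),\mathbf z(S)).
$$
The base folds do not depend on $A$.

**Proof Sketch of Theorem 2.** First, the planted folds are legitimate and all of them value $A$ highly.

**Lemma 2.** *Choose $\ell$ large and then $\kappa$ small, independently of $n$. Then $F_j$ and $F_j^A$ are submodular, take values in $[0,\Lambda\max g_j]$, and agree on balanced sets. They are symmetric if $G_j$ is. Moreover, $\sum_jF_j^A(A)\ge(1-\varepsilon)\Lambda$.*

The key step is that no single fold prefers $A$ under a field chosen without knowledge of $A$. Whatever it gains by correlating with $A$, it can also gain by correlating with its own sets $T\sim\mu_j$.

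In the next two lemmas we absorb $\Lambda$ into $\beta$. All implied constants are independent of $\beta$ and $\boldsymbol\theta$. For $\nu\in\{0,1\}$, put
$$
U_\nu(\mathbf x)=\boldsymbol\theta\cdot\mathbf x+\nu H(\mathbf x),\qquad
\mathrm{OPT}_\nu=\max_{\mathbf x}\,[\beta f_j(\mathbf x)+U_\nu(\mathbf x)],
$$
where $f_j$ extends the base fold.

**Lemma 3.** *Fix $(j,\beta,\boldsymbol\theta)$. With probability $1-e^{-\Omega(n)}$ over $A$, for both values of $\nu$ and every $\mathbf x$, with profile $(\mathbf y,\mathbf z)$,*
$$
\beta\big(\Phi_1(\mathbf y,\mathbf z)-\kappa/2\big)+U_\nu(\mathbf x)\le \mathrm{OPT}_\nu .
$$

**Lemma 4.** *Fix a query and exact answers to it for the base fold. With probability $1-e^{-\Omega(n)}$ over $A$, the answers other than the sample are valid for the planted fold with tolerance $e^{-\Omega(n)}$, and the two sampling distributions are within total variation distance $e^{-\Omega(n)}$.*

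An algorithm therefore behaves as it would on the base folds, where the total utility never exceeds $(c+\varepsilon)\Lambda$. Details are in Appendix C.

### 3.2 Consequences

**Corollary 1.** *For two symmetric folds and any constant $C$, estimating the PA score within a factor $C$ with probability $2/3$ requires $e^{\Omega(n)}$ queries, even at tolerance $e^{-\Omega(n)}$.*

**Corollary 2.** *For every $\varepsilon>0$, a $(5/6+\varepsilon)$-approximation of the welfare of two monotone submodular bidders requires $e^{\Omega(n)}$ exact value and demand queries.*

## 4 Matching Algorithms

Put $h_j=f_j+H/K$, so that $f=\sum_jh_j$. One mean field query with $\beta=K$ maximizes $h_j$ plus any linear function.

### 4.1 Symmetric Folds

> **Algorithm 1: `Parity-MeanField`**
>
> 1. For each $j$, obtain a maximizer $\mathbf x^j$ of $h_j$.
> 2. For each nonempty $J\subseteq[K]$, define $\mathbf x^J$ by $1-2x_i^J=\prod_{j\in J}(1-2x^j_i)$.
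> 3. Return the best $\mathbf x^J$.

**Theorem 3.** *For symmetric folds, Algorithm 1 has approximation ratio $s_K-O(K\tau)$.*

### 4.2 General Folds

> **Algorithm 2: `Decomposition-MeanField`**
>
> 1. By gradient descent on the fields, find one distribution per fold, with nearly equal means and total value nearly $\max f$ or more.
> 2. Replace each coordinate by a constant number of copies, and draw a constant number of sets of copies from each distribution.
> 3. Discard copies with atypical frequencies. Group the others by the samples that contain them.
> 4. Return the point given by the best union of groups.

**Theorem 4.** *For fixed $K$ and $\varepsilon$, and $\tau$ small enough in terms of them, Algorithm 2 makes $O(n^2)$ queries and has expected ratio at least $c_K-\varepsilon$.*

Steps 2–4 adapt the idea of Raghavendra and Steurer [16] of rounding through an instance of constant size. The constant is doubly exponential in a polynomial in $K/\varepsilon$. Both theorems are proved in Appendix D.

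## 5 Conclusions

Even with free inference in every fold, the guarantee of [3] for posterior agreement can be improved by only $\Theta(2^{-K})$, and an improvement of that order is attainable. The optimal ratio is explicit for symmetric folds. For general folds we have identified it with $c_K$ but have no closed form, and $c_2$ is located only within $[13/25,2/3)$. It also remains open whether the lower bound extends to arbitrary communication between the folds.

# Appendix

We use two known facts about a submodular function $G$ and a random set $X$ whose elements may be dependent.

- **(S1)** [11] If $X\subseteq T$ contains each element of $T$ with probability exactly $w$, then $\mathbb E\,G(X)\ge(1-w)G(\emptyset)+wG(T)$.
- **(S2)** [7] If $G\ge0$ and $X$ contains each element with probability at most $w$, then $\mathbb E\,G(X)\ge(1-w)G(\emptyset)$.

## A There Exist Large Decomposition Gaps

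### A.1 A symmetric example with gap $s_K$

Take the complete graph on $\{0,1\}^K$. Divide the unit weight of each edge equally among the coordinates in which its endpoints differ. Let $G_j$ be the cut function of the weights given to coordinate $j$.

Both $\{v:v_j=0\}$ and its complement cut all of this weight. Hence $\sum_jG_j^+(\frac12\mathbf 1)=\sum_j\max G_j=2^{K-1}(2^K-1)$. The maximum cut of the complete graph is $4^{K-1}$, so the ratio is $s_K$.

For $K=2$ this is, up to weights and modular terms, the four-item example of [12].

### A.2 An example with $c_2<2/3$

Write the edge set of the complete graph on four vertices as $E=\{1,2,3\}\times\{\pm1\}$, where $e=(k,s)$ and $-e=(k,-s)$ are disjoint edges. A *transversal* contains one edge from each such pair. It is a star or a triangle, and complementation exchanges these two types.

Let $\psi(X)=\operatorname{rank}(X)-|X|/2$, using the graphic matroid. This function is submodular with values in $[0,3/2]$. It equals $3/2$ on stars, $1/2$ on triangles, and $0$ on $\emptyset$ and $E$.

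The ground set is $E\times E$, and we identify a subset $T$ with a $\pm1$-valued function. Draw $e,e'$ independently and uniformly. Let $e''=e'$ with probability $r=\frac13-\frac23\epsilon$, and otherwise draw $e''$ uniformly afresh. Define
$$
G_1(T)=\Pr[T(e,e')\ne T(-e,e'')]+\epsilon\,\mathbb E\,\psi(T(\cdot,e')),\qquad G_2(T)=G_1(T^\top).
$$
Both functions are nonnegative and submodular. A uniformly random star times $E$ has marginals $1/2$ and $G_1$-value $1+\frac32\epsilon$. So the relaxation has value at least $2+3\epsilon$. It suffices to show that $G_1+G_2<\frac43+2\epsilon$ everywhere for small $\epsilon>0$.

The two cut terms sum to $1+\frac12\langle T,\mathbf BT\rangle$ for a symmetric operator $\mathbf B$, with the inner product taken under the uniform measure. Split the functions on $E$ into constant, odd, and mean-zero even parts under $e\mapsto-e$. On the tensor products of these parts, $\mathbf B$ has eigenvalue

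- $1-r$ on odd $\otimes$ constant and on constant $\otimes$ odd;
- $2r$ on odd $\otimes$ odd;
- at most $0$ on all the others.

At $\epsilon=0$, therefore, $G_1+G_2\le4/3$, with equality only if
$$
T((k,s),(k',s'))=s\,\alpha_k+s'\alpha'_{k'}+ss'\,\xi_{kk'}. \tag{2}
$$
By continuity, the finitely many other sets stay below $4/3$ for small $\epsilon$.

Now let $T$ satisfy (2). A $\pm1$-valued function of $(s,s')$ with mean zero is one of $\pm s,\pm s',\pm ss'$. So for each $(k,k')$, exactly one coefficient in (2) is nonzero. After transposing if necessary, $\alpha'\equiv0$. Let $q$ be the number of $k$ with $\alpha_k=0$. The cut terms sum to
$$
1+\tfrac12\big[(1-\tfrac q3)(1-r)+\tfrac q3\cdot2r\big]=\tfrac43-\tfrac{q-1}3\epsilon .
$$
The $\psi$-term of $G_1$ is at most $\frac32\epsilon$. The two rows $T((k,\pm1),\cdot)$ are constant if $\alpha_k\neq0$, and are a star and a triangle otherwise. So the $\psi$-term of $G_2$ equals $\frac q3\epsilon$. The total is at most $\frac43+\frac{11}6\epsilon<\frac43+2\epsilon$. ∎

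## B The Lower Bound on $c_K$

### B.1 Proof of Lemma 1

**Step I: an extremal box.** Suppose that the lemma fails. By continuity and compactness there is $M'>M$ with
$$
\max_{\mathbf a\le \mathbf b}\Big[\lambda(\mathbf a,\mathbf b)-M'-\omega\sqrt{(M'-g(\mathbf a))(M'-g(\mathbf b))}\Big]=0. \tag{3}
$$
Restrict all $g_j$ to a maximizing box and reparametrize it as the unit cube. The new functions are again multilinear extensions of submodular functions $G_j$. Write $\lambda=\lambda(\mathbf 0,\mathbf 1)$ and
$$
Q=M'-g(\mathbf 0)>0,\qquad P=M'-g(\mathbf 1)>0,\qquad D=\lambda-M'=\omega\sqrt{PQ}.
$$
Complementing all sets exchanges $P$ and $Q$, so we may assume $P\ge Q$. Then $D\ge\omega Q$.

**Step II: the marginals are near $1/2$.** Put $u_i=\partial_ig(\mathbf 0)$, $v_i=-\partial_ig(\mathbf 1)$, and
$$
\bar u_i=\sum_j\mathbb E\big[1_{i\in T_j}\,\partial_ig_j(\mathbf 1_{T_j})\big],\qquad
\bar v_i=-\sum_j\mathbb E\big[1_{i\notin T_j}\,\partial_ig_j(\mathbf 1_{T_j})\big].
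$$
Gradients are antitone, so $u_i+v_i\ge0$, $\bar u_i\le x_iu_i$ and $\bar v_i\le(1-x_i)v_i$. Raising $a_i$ or lowering $b_i$ cannot increase the bracket in (3). Differentiating gives
$$
Du_i\le2Q\bar v_i\le 2Q(1-x_i)v_i,\qquad Dv_i\le2P\bar u_i\le 2Px_iu_i. \tag{4}
$$

If one of $u_i,v_i$ is nonpositive, then (4) and $u_i+v_i\ge0$ force both to vanish. In that case each $\partial_ig_j$ is constant on the cube, and these constants sum to zero. Removing the corresponding linear terms changes neither $g$ nor $\lambda(\cdot,\cdot)$, because the marginals are common. We delete all such coordinates.

For the remaining coordinates, multiplying the inequalities in (4) gives $4x_i(1-x_i)\ge\omega^2$. Hence $x_i^{K-1}\ge w$.

**Step III: a move that helps every fold.** Form $X$ by keeping each $i\in\bigcap_jT_j$ independently with probability $w/x_i^{K-1}$. Conditional on any one $T_j$, the set $X\subseteq T_j$ contains each element of $T_j$ with probability $w$. Put
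$$
s=\frac{w(Q+D)}Q\ \ge\ w(1+\omega).
$$
Since $\lambda-g(\mathbf 0)=Q+D$, fact (S1) gives
$$
0<\mathbb E\,[M'-g(\mathbf 1_X)]\le Q(1-s). \tag{5}
$$

For fixed sets $T$ and $X$, submodularity gives
$$
G_j(T\cup X)\ge G_j(T)+\sum_{i\in X\setminus T}\partial_ig_j(\mathbf 1),\qquad
\sum_{i\in T}\partial_ig_j(\mathbf 1_T)\le G_j(T)-G_j(\emptyset).
$$
The first inequality yields $\lambda(\mathbf 1_X,\mathbf 1)\ge\lambda-\sum_{i\in X}(1-x_i)v_i$ for every fixed $X$. The second yields $\sum_i\bar u_i\le Q+D$. Using $\Pr[i\in X]=wx_i$ and (4), we get
$$
\mathbb E\,[\lambda(\mathbf 1_X,\mathbf 1)-M']\ \ge\ D-\frac w4\sum_iv_i\ \ge\ D-\frac{wP(Q+D)}{2D}\ =\ D\Big(1-\frac s{2\omega^2}\Big). \tag{6}
$$

Apply (3) to the box $[\mathbf 1_X,\mathbf 1]$ and take expectations. Jensen's inequality, (5) and (6) give
$$
1-\frac{s}{2\omega^2}\le\sqrt{1-s}.
$$
The left side is nonnegative, because $s<1\le2\omega^2$. Squaring gives $s\le4\omega^2(1-\omega^2)$. Thus $w\le4\omega^2(1-\omega)$, contradicting (1). ∎

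### B.2 Proof of Theorem 1

The upper bounds are in Appendix A. For the lower bounds, let $T_j$ attain $G_j^+(\mathbf x)$. Lemma 1 and $g\ge0$ give $\sum_jG_j^+(\mathbf x)\le(1+\omega)M$.

Take $\omega=1-2^{-K-2}$. Then
$$
w\ \ge\ 2^{1-K}\big(1-2^{-(K+1)/2}\big)^{K-1}\ \ge\ 2^{-K}\ >\ 4\omega^2(1-\omega).
$$
The middle step follows from Bernoulli's inequality for $K\ne4$, and from $0.8^3>1/2$ for $K=4$.

For $K=2$, the choice $\omega=12/13$ has $w=4/13$ and also satisfies (1). This gives $c_2\ge13/25$. ∎

## C Proofs for the Query Lower Bound

### C.1 Proof of Lemma 2

All entries of $\nabla^2\Phi_1$ are nonpositive. Because of the term $\sigma\bar t(1-\bar t)$, all entries of $\nabla^2\Phi_0$ are at most some constant $-\sigma_0<0$.

Since $\mu_j$ has marginals $\mathbf m$, the polynomial $\Delta=\Phi_1-\Phi_0$ and its gradient vanish when $\mathbf y=\mathbf z$. Hence $\Delta=O(\rho^2)$ and $\nabla\Delta=O(\rho)$. Also $\nabla\chi=O(1/(\ell\rho))$ and $\nabla^2\chi=O(1/(\ell\rho^2))$. The product rule gives
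$$
\nabla^2\Phi=(1-\chi)\nabla^2\Phi_0+\chi\nabla^2\Phi_1+O(1/\ell)+O(\kappa/\delta^2).
$$
The first two terms sum to at most $-\varepsilon\sigma_0$ in every entry. For large $\ell$ and then small $\kappa\le\sigma$, every entry of $\nabla^2\Phi$ is therefore nonpositive. So both folds are submodular.

The bounds on the values follow from $\sigma\le\Phi_0,\Phi_1\le\max g_j$. Agreement on balanced sets is immediate. Complementation maps $(\mathbf y,\mathbf z)$ to $(\mathbf 1-\mathbf y,\mathbf 1-\mathbf z)$ and preserves $\rho$, which proves the claim on symmetry.

Finally, $A$ has profile $(\mathbf 1,\mathbf 0)$. There $\chi=1-\varepsilon$, so $\Phi\ge(1-\varepsilon)G_j^+(\mathbf m)+\sigma-\kappa$. Summing over $j$ finishes the proof. ∎

### C.2 Proof of Lemma 3

The functions $\Phi_0$ and $\Phi$ are Lipschitz, and independent rounding changes a profile by $O(n^{-1/2})$ in expectation. So, with $\Lambda$ absorbed into $\beta$,
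$$
f_j(\mathbf x)=g_j(\mathbf t)+O(n^{-1/2}),\qquad f_j^A(\mathbf x)=\Phi(\mathbf y,\mathbf z)+O(n^{-1/2}). \tag{7}
$$

Fix a small constant $\eta>0$, and order each cluster by decreasing $\theta_i$. By Hoeffding's bound for sampling without replacement [13], with probability $1-e^{-\Omega(n)}$ every prefix $I$ of every cluster $\mathcal V_v$ satisfies
$$
\big|\,|A\cap I|-m_v|I|\,\big|\le\eta N. \tag{8}
$$
Assume that this holds.

**Step I: one cluster.** Drop the index $v$. Let $U$ be the contribution of the cluster to $U_\nu(\mathbf x)$. Let $P(t)$ be the largest possible contribution of a vector with average $t$ on the cluster. The function $P$ is concave. We claim that there are $y',z'\in[0,1]$, within $O(\eta)$ of $y,z$, such that
$$
U\le mP(y')+(1-m)P(z'). \tag{9}
$$

If $|y-z|\le\eta/(m(1-m))$, take $y'=z'=t$. Otherwise assume $y>z$; the other case follows by exchanging $A$ with its complement. Put
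$$
y'=y-\frac{\eta}{m},\qquad z'=z+\frac{\eta}{1-m},
$$
so that $0<z'<y'<1$.

Let $\varphi(a)=\max_{p\in[0,1]}(ap+\nu H(p))$. This function is convex, nondecreasing and 1-Lipschitz. Summing over the cluster, define
$$
\Gamma(s):=\sum_i\varphi(\theta_i+s)=\max_t\,[P(t)+sNt].
$$
Taking supergradients of $P$ at $y'$ and $z'$ gives numbers $s\ge s'$ with
$$
P(y')=\Gamma(s)-sNy',\qquad P(z')=\Gamma(s')-s'Nz'.
$$
By the definition of $\varphi$,
$$
U\le\sum_{i\in A}\varphi(\theta_i+s)+\sum_{i\notin A}\varphi(\theta_i+s')-smNy-s'(1-m)Nz .
$$
The two sums exceed $m\Gamma(s)+(1-m)\Gamma(s')$ by
$$
\sum_i(1_{i\in A}-m)\big[\varphi(\theta_i+s)-\varphi(\theta_i+s')\big].
$$
The bracket lies in $[0,s-s']$ and is nondecreasing in $\theta_i$. It is thus a nonnegative combination of prefix indicators with total weight at most $s-s'$. By (8), the excess is at most $\eta N(s-s')$. Hence
$$
U\le m\,[\Gamma(s)-sNy']+(1-m)\,[\Gamma(s')-s'Nz'],
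$$
which is (9).

**Step II: all clusters.** For $T\subseteq[d]$, let $\mathbf t^T$ equal $\mathbf y'$ on $T$ and $\mathbf z'$ off $T$. Since $\mu_j$ has marginals $\mathbf m$, inequality (9) gives
$$
\beta\Phi_1(\mathbf y,\mathbf z)+U_\nu(\mathbf x)\le O(\beta\eta)+\mathbb E_{T\sim\mu_j}\Big[\beta g_j(\mathbf t^T)+\sum_vP_v(t_v^T)\Big].
$$
By (7), the bracket is at most $\mathrm{OPT}_\nu+O(\beta n^{-1/2})$ for every $T$. For small $\eta$ and large $n$, the two errors total at most $\beta\kappa/2$. ∎

### C.3 Proof of Lemma 4

**Values.** By Hoeffding's bound, a fixed set is unbalanced with probability $e^{-\Omega(n)}$. By Markov's inequality, any fixed distribution on sets gives mass $e^{-\Omega(n)}$ to unbalanced sets, except with probability $e^{-\Omega(n)}$ over $A$. This handles queries for $F_j(S)$ and $f_j(\mathbf x)$. Since $\max F_j^A\ge\sigma$, absolute and relative errors differ only by a constant.

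For inference queries, assume the conclusion of Lemma 3. The case $\beta=0$ is trivial, so let $\beta>0$.

**MAP.** The base MAP value is $\mathrm{OPT}_0$. We may assume that the first base maximizer is balanced, so it has the same value in the planted fold.

If a set $S$ has $\chi=0$, then $F^A_j(S)\le F_j(S)$. If it has $\chi>0$, then $\pi=1$, and Lemma 3 gives
$$
\beta F_j^A(S)+\boldsymbol\theta(S)\le\mathrm{OPT}_0-\beta\kappa/2 .
$$
So every planted maximizer is a base maximizer, and the first maximizers coincide.

**Partition function, marginals and samples.** Let $Z$ be the base partition function. Let $q$ be the mass of unbalanced sets in the base model. We may assume $q\le e^{-\Omega(n)}$.

Fix an unbalanced profile, and let $W$ be the sum of $e^{\boldsymbol\theta(S)}$ over the sets with that profile. Then $e^{\beta\Phi_0}W\le qZ$.

Let $\mathbf x$ be the marginal vector of the distribution $e^{\boldsymbol\theta(S)}/W$ on these sets. It has the same profile, and subadditivity of entropy gives $\log W\le U_1(\mathbf x)$. Lemma 3 and the mean field bound $\mathrm{OPT}_1\le\log Z$ now give $e^{\beta(\Phi_1-\kappa)}W\le Z$. Since $\pi\ge\chi$ and $\chi\le1-\varepsilon$,
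$$
e^{\beta\Phi}W\le(qZ)^{1-\chi}Z^{\chi}\le q^{\varepsilon}Z .
$$
There are at most $(N+1)^{2d}$ profiles. So unbalanced sets have total weight $e^{-\Omega(n)}Z$ in both models, and balanced sets have equal weights. The log-partition functions and the distributions therefore differ by $e^{-\Omega(n)}$.

**Mean field.** If $\mathbf x$ has $\rho\le\delta/2$, its independent rounding has $\chi=0$ with probability $1-e^{-\Omega(n)}$. Hence $f_j^A(\mathbf x)\le f_j(\mathbf x)+e^{-\Omega(n)}$.

If $\rho>\delta/2$, then $\pi=1$. Lemma 3 and (7) give
$$
\beta f_j^A(\mathbf x)+U_1(\mathbf x)\le\mathrm{OPT}_1-\beta\kappa/2+O(\beta n^{-1/2})\le \mathrm{OPT}_1 .
$$
The planted optimum is thus at most $\mathrm{OPT}_1+\beta e^{-\Omega(n)}$. By the paragraph on values, the fixed base maximizer has planted value at least $\mathrm{OPT}_1-\beta e^{-\Omega(n)}$. ∎

### C.4 Detailed Proof of Theorem 2

Let the planted oracle return the base answers whenever they are valid, and exact answers otherwise. Couple the samples of the two oracles optimally.

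The run on the base folds is independent of $A$. Treat its output as one more value query. For small $\gamma$, Lemma 4 and a union bound show that, with probability $1-e^{-\Omega(n)}$, the planted run is identical and its output has nearly the same value in both instances.

The entropy is at most $n\le\varepsilon\Lambda$. So the expected planted value of the output is at most $(c+2\varepsilon+o(1))\Lambda$, and this bound holds for some fixed $A$. By Lemma 2, the planted optimum is at least $(1-\varepsilon)\Lambda$. Rescaling $\varepsilon$ proves both statements. ∎

### C.5 Proofs of the Corollaries

Use the example of Appendix A.1 with $K=2$, scaled to total weight $1$. Then $c=2/3$ and $\max G_j=1/2$. Every vertex has weighted degree $1/4$ in each fold.

**Corollary 1.** The PA score is the log-partition function of $F_1+F_2$ minus those of $F_1$ and $F_2$. Each log-partition function exceeds the corresponding maximum by between $0$ and $\varepsilon\Lambda$. So the base score is at most $-(\frac13-2\varepsilon)\Lambda$. By Lemma 2, the planted score is at least $-4\varepsilon\Lambda$. For small $\varepsilon$, no estimate is within a factor $C$ of both. The coupling in C.4 shows that the instances cannot be distinguished. ∎

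**Corollary 2.** Give bidder $j$ the valuation
$$
F_j^A(S)-F_j^A(\emptyset)+(1+\varepsilon)\Lambda|S|/n .
$$
The smallest marginal gain of an element $i$ occurs at $\mathcal V\setminus\{i\}$. This set and $\mathcal V$ are balanced for large $n$. So that marginal gain of $F^A_j$ equals the one of $F_j$, which is at least $-(1+\sigma)\Lambda/n$. The valuations are therefore monotone.

A demand query is a MAP query. By symmetry, the allocation $(S,\mathcal V\setminus S)$ has welfare $F_1^A(S)+F_2^A(S)+(1+O(\varepsilon))\Lambda$. By C.4, the achievable ratio is at most $(\frac23+1)/(1+1)+O(\varepsilon)=\frac56+O(\varepsilon)$. ∎

## D Proofs for the Algorithms

Write $f^*=\max f$. We argue for $\tau=0$. Since $\max F_j\le f^*$, a positive tolerance changes each objective value used below by $O(K\tau)f^*$.

### D.1 Proof of Theorem 3

Let $F$ be nonnegative, symmetric and submodular. Then
$$
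F(S\triangle T)\le F(S\setminus T)+F(T\setminus S)=F(S\cap T^c)+F(S\cup T^c)\le F(S)+F(T).
$$
Let $R_1,\dots,R_K$ be independent samples from the product distributions $\mathbf x^1,\dots,\mathbf x^K$. The symmetric difference $R_J$ of the sets $R_j$, $j\in J$, has the product distribution $\mathbf x^J$.

For nonempty $J\not\ni j$ we have $R_j=R_J\triangle R_{J\cup\{j\}}$. Hence $f_j(\mathbf x^J)+f_j(\mathbf x^{J\cup\{j\}})\ge f_j(\mathbf x^j)$. Summing over these $J$ and adding the term for $\{j\}$ gives
$$
\sum_{J\ne\emptyset}f_j(\mathbf x^J)\ge2^{K-1}f_j(\mathbf x^j).
$$
The same inequality holds for $H$, because $H(\mathbf x^J)\ge H(\mathbf x^j)$ whenever $j\in J$. It therefore holds for $h_j$. The average of $f(\mathbf x^J)$ is thus at least $s_K\sum_j\max h_j\ge s_Kf^*$. ∎

### D.2 Proof of Theorem 4

We prove the ratio $c_K-O(\varepsilon)$ for small $\varepsilon$.

**Step I: nearly equal means.** Compute $\hat f=\sum_j\max h_j\in[f^*,Kf^*]$, and put $B=\hat f/\varepsilon$. For fields $\boldsymbol\theta_2,\dots,\boldsymbol\theta_K\in[-B,B]^n$, consider
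$$
\sum_jh_j(\mathbf z_j)+\sum_{j\ge2}\boldsymbol\theta_j\cdot(\mathbf z_j-\mathbf z_1).
$$
For fixed fields, $K$ queries maximize this over the $\mathbf z_j$, and the maximum is at least $f^*$.

Run online gradient descent on the fields against these maximizers. With domain diameter $2B\sqrt{Kn}$ and gradient norm $\sqrt{Kn}$, the average regret after $L$ rounds is $O(BKn/\sqrt L)$ [19]. This is at most $\varepsilon f^*$ for some $L=O(K^4n^2/\varepsilon^4)$. Taking expectations over a uniformly random round,
$$
\sum_j\mathbb E\,h_j(\mathbf z_j)-B\sum_{j\ge2}\|\mathbb E\mathbf z_j-\mathbb E\mathbf z_1\|_1\ge(1-\varepsilon)f^* .
$$
The first sum is at most $\hat f$. Hence $\|\mathbb E\mathbf z_j-\mathbb E\mathbf z_1\|_\infty\le\varepsilon$, and $\sum_j\mathbb E\,h_j(\mathbf z_j)\ge(1-\varepsilon)f^*$.

**Step II: passing to sets.** Replace each coordinate by $q=\lceil2/\varepsilon\rceil$ copies. For a set $S$ of copies, let $x_i(S)$ be the fraction of the copies of $i$ that lie in $S$. Since $h_j$ is nonnegative and DR-submodular, $G_j(S):=h_j(\mathbf x(S))$ is nonnegative and submodular.

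Draw $S_j$ by drawing $\mathbf z_j$ and including each copy of $i$ independently with probability $z_{j,i}$. This preserves $f_j$ in expectation. The expected entropy loss of a coordinate is the expected KL divergence of its empirical frequency from $z_{j,i}$. That is at most the expected $\chi^2$ divergence, which is at most $1/q$. Since $f^*\ge n\log2$,
$$
\sum_j\mathbb E\,G_j(S_j)\ge(1-2\varepsilon)f^* .
$$

**Step III: an instance of constant size.** Draw $R$ independent samples $S_{j,1},\dots,S_{j,R}$ of each $S_j$. Call a copy *bad* if, for some $j$, its empirical frequency differs from its marginal by more than $\varepsilon$. Let $X$ be the set of bad copies.

For a suitable $R=O(\varepsilon^{-2}\log(K/\varepsilon))$, Hoeffding's bound shows that each copy is bad with probability at most $\varepsilon$, even conditional on any single sample. Applying (S2) to $Y\mapsto G_j(S_{j,r}\setminus Y)$ gives
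$$
\mathbb E\,G_j(S_{j,r}\setminus X)\ge(1-\varepsilon)\,\mathbb E\,G_j(S_j).
$$

Group the remaining copies by the samples that contain them. There are at most $2^{KR}$ groups. Restricted to unions of groups, the $G_j$ are nonnegative submodular functions on this constant-size ground set. Their empirical frequency vectors satisfy $\|\hat{\mathbf y}_j-\hat{\mathbf y}_1\|_\infty\le3\varepsilon$.

Put $\mathbf y=(1-6\varepsilon)\hat{\mathbf y}_1+3\varepsilon\mathbf 1$. For every $j$ we can write $\mathbf y=(1-6\varepsilon)\hat{\mathbf y}_j+6\varepsilon\mathbf w_j$ with $\mathbf w_j$ in the unit cube. The closures are concave and nonnegative, so
$$
G_j^+(\mathbf y)\ge\frac{1-6\varepsilon}R\sum_rG_j(S_{j,r}\setminus X).
$$
By the definition of $c_K$, the best union $S$ of groups satisfies $f(\mathbf x(S))\ge c_K\sum_jG_j^+(\mathbf y)$. It is found with at most $K2^{2^{KR}}$ value queries. Taking expectations,
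$$
\mathbb E\,f(\mathbf x(S))\ge c_K(1-6\varepsilon)(1-\varepsilon)(1-2\varepsilon)f^* .
$$
Rescaling $\varepsilon$ completes the proof. ∎
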